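# NEAR-OPTIMAL STOCHASTIC GRADIENT COMPLEXITY OF SMOOTH VECTOR MINIMUM PROBLEMS WITH PSEUDOCONVEX WEIGHTED SUMS

Claude

*Autonomous unpublished manuscript*

We study vector minimum problems whose objectives are Lipschitz, with all their nonnegative weighted sums pseudoconvex, on a neighbourhood of a compact convex feasible set. A weighted sum with Lipschitz gradient is minimised to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ gradients of randomly sampled objectives, up to logarithmic factors and independently of the numbers of variables and objectives. The exponent is best possible even for linear objectives. Without the Lipschitz gradient we obtain the exponent 3. The results are applied to fractional problems.

## 1. INTRODUCTION

Let $S\subseteq R^n$ be open and convex and let $f:S\to R^k$ be differentiable. We are concerned with the problem

$$(P)\qquad \text{minimise } f(x)\ \text{ subject to } g(x)\le 0,\ x\in S,$$

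whose feasible set $X$ is assumed nonempty, compact and convex. For a probability vector $\lambda\in R^k$ the associated scalar problem is

$$(P_\lambda)\qquad \text{minimise } F(x)=\lambda^Tf(x)\ \text{ subject to } x\in X.$$

When $\lambda>0$, its solutions are properly efficient for $(P)$ [6].

Gulati and Talaat [7] based Mond-Weir duality for $(P)$ on pseudoconvexity of the weighted sums of the objectives. In their application, to ratios with a common denominator, all these sums are pseudoconvex at once. We ask whether this property can replace convexity in computation as well as in duality. If the objectives are numerous, or represent scenarios with unknown probabilities $\lambda_i$, the natural unit of work is the gradient of one objective drawn according to $\lambda$. For convex objectives, accuracy $\varepsilon$ requires of order $\varepsilon^{-2}$ such gradients, and this many suffice [13].

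The difficulty without convexity is that gradients may be arbitrarily small far from a solution. Nesterov [14] overcame this for exact gradients by normalising them, but normalising a sampled gradient introduces a bias. Hazan *et al* [8] control the bias by taking of order $\varepsilon^{-2}$ steps, each with a batch of order $\varepsilon^{-2}$. Their hypothesis is weaker than ours, and their method also uses function values. They reduce the number of steps to $\varepsilon^{-1}$ for smooth deterministic problems, which with the same batches would still cost $\varepsilon^{-3}$. Zhou *et al* [17] prove convergence of stochastic mirror descent for a class containing the pseudoconvex problems. The rates known under quasar-convexity [10] or hidden convexity [1, 5] involve a constant measuring the departure from convexity. Pseudoconvexity supplies no such constant.

We show that none is needed. Suppose that $X$ has diameter at most $R$, that $S$ contains every point within distance $r>0$ of $X$, and that

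(H1) $\omega^Tf$ is pseudoconvex on $S$ for every $\omega\ge0$;

(H2) $\|\nabla f_i\|\le L$ on $S$ for every $i$.

If $\nabla F$ is $\beta$-Lipschitz, we solve $(P_\lambda)$ to accuracy $\varepsilon\le LR$, with probability at least $2/3$, from

$$O\Big(\kappa\,\frac{L^2R^2}{\varepsilon^2}\,\log^9\frac{2\kappa LR}{\varepsilon}\Big),\qquad \kappa=\max\Big\{1,\frac{\beta R}{L},\frac{R^2}{r^2}\Big\},$$

sampled gradients and no function values. For bounded $\kappa$ this is optimal up to the logarithm. If $\nabla F$ is not assumed Lipschitz, the same method has order $\varepsilon^{-3}$, against $\varepsilon^{-4}$ in [8]. We do not know whether that exponent is optimal. If (H1) is replaced by pseudoconvexity of $F$ alone, the cost can be exponential in $n$.

The main new step is Theorem 3.1. It shows that (H1) bounds the noise in a truncated gradient by the progress which that gradient makes, however flat the objectives are. The method also uses three older devices: averaging of iterates [12], gradients at random points of segments [16], and dilation of space when progress stalls [4, 15].

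## 2. PRELIMINARIES

Inequalities between vectors are componentwise, gradients are columns and $\|\cdot\|$ is the Euclidean norm. We write $t_\pm=\max\{\pm t,0\}$, $\Pi_X$ for the projection onto $X$, and $E[Y;Z]$ for the expectation of $Y$ times the indicator of the event $Z$. For pseudoconvexity and quasiconvexity see [11].

A *call* at $x\in X$ draws a fresh index $i$ with probability $\lambda_i$ and returns $\nabla f_i(x)$. A method knows $X$ and the constants in the hypotheses, but learns about $f$ and $\lambda$ only through calls. We count calls. Our method also computes projections onto linear images of $X$ cut by logarithmically many slabs.

Maps all of whose nonnegative weighted sums are quasiconvex were studied in [9]. The next lemma says that their components are b-vex in the sense of [2], with a common factor.

**LEMMA 1.** *Let (H1) hold and let $x,y\in S$. There is a number $b\ge0$ such that*

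$$\nabla f_i(x)^T(x-y)\ge b\,(f_i(x)-f_i(y))\quad\text{for all } i.$$

PROOF: Let $a_i$ be the left side and let $d=f(x)-f(y)$. Pseudoconvex functions are quasiconvex, so $\omega\ge0$ and $\omega^Td\ge0$ imply $\omega^Ta\ge0$. By Farkas' lemma, $a\ge bd$ for some $b\ge0$. □

We use the following standard inequalities; see, for example, [3].

**LEMMA 2.** *Let $Y$ be a sum of independent random variables.*

(i) *(Hoeffding) If the terms lie in intervals of lengths $l_j$, then $\Pr(Y-EY\ge t)\le\exp(-2t^2/\sum l_j^2)$ for $t>0$.*

(ii) *(Chernoff) If the terms lie in $[0,1]$, then $\Pr(Y\le EY/2)\le e^{-EY/8}$ and $\Pr(Y\ge2EY)\le e^{-EY/3}$.*

(iii) *(Paley-Zygmund) Any random variable $Y'\ge0$ with $0<EY'^2<\infty$ satisfies $\Pr(Y'\ge EY'/2)\ge (EY')^2/(4EY'^2)$.*

For $p,p'\in X$ and $\Lambda>0$, the *$\Lambda$-estimate* of $F(p')-F(p)$ is the mean of $\lceil\Lambda\|p'-p\|^2\rceil$ independent copies of

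$$\nabla f_i\big(p+U(p'-p)\big)^T(p'-p),$$

where $U$ is uniform on $[0,1]$. Each copy costs one call. If $p=p'$, the estimate is $0$.

**LEMMA 3.** *Let $\|\nabla f_i\|\le1$ on $S$ for all $i$, and let $p_0,\dots,p_j\in X$ with $j\le J$. The sum of independent $\Lambda$-estimates for the consecutive pairs differs from $F(p_j)-F(p_0)$ by more than $\varepsilon/2$ with probability at most $2\exp(-\Lambda\varepsilon^2/(8J))$.*

PROOF: Each estimate is unbiased. Its terms lie in intervals whose squared lengths add up to at most $4/\Lambda$. Apply Lemma 2(i) to both tails. □

## 3. COMPLEXITY

In Theorems 3.1–3.3 we fix $0<\varepsilon\le1\le\kappa$, a point $\bar x$ and a vector $c$, and assume the following normalised conditions. The method knows neither $\bar x$ nor $c$.

(C1) (H1) holds, $\|\nabla f_i\|\le1$ on $S$, and $|f_i(x)-f_i(x')|\le1$ for all $i$ and all $x,x'\in X$.

(C2) $X\subset S$ is compact and convex, its diameter is at most $2$, and $\bar x\in X$.

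(C3) If $\|v\|\le\kappa^{-1/2}$, then $\bar x+v\in S$ and $F(\bar x+v)\le F(\bar x)+c^Tv+\kappa\|v\|^2/2+\varepsilon/8$.

Let $W=R^n$ if $\|c\|\le\sqrt\varepsilon/2$, and let $W=c^\perp$ otherwise. Let $P$ be the orthogonal projection onto $W$. In both cases

$$F(\bar x+v)\le F(\bar x)+\kappa\|v\|^2+\varepsilon/4\qquad(v\in W,\ \|v\|\le\kappa^{-1/2}).\tag{1}$$

Call $x\in X$ *good* if $F(x)\le F(\bar x)+\varepsilon$, and *bad* otherwise. Put

$$\delta=\varepsilon/2,\qquad\gamma=\sqrt{\delta/\kappa},\qquad M=\lceil16/\varepsilon\rceil.$$

The *truncated gradient* at $x$ with threshold $\tau>0$ is

$$u=\frac{\nabla f_i(x)}{\max\{\tau,\|\nabla f_i(x)\|\}},$$

where $i$ has distribution $\lambda$.

**THEOREM 3.1. (Moment Inequalities).** *Let $x$ be bad and let $E\|u\|^2\le\varepsilon/8$. Put $a=u^T(x-\bar x)$ and $A=Ea$. Then*

$$\gamma\|E\,Pu\|\le A,\qquad \gamma\,E\|Pu\|^2\le15A,\qquad\gamma\,Ea^2\le3A.\tag{2}$$

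PROOF: Throughout, $v\in W$ and $\|v\|\le\kappa^{-1/2}$. Put

$$\zeta=\frac{\tau}{\max\{\tau,\|\nabla f_i(x)\|\}},\qquad D(v)=\zeta\,\big(f_i(x)-f_i(\bar x+v)\big),\qquad D=D(0).$$

Then $|D|\le1$ and $|D(v)-D|\le\|v\|$. If $\zeta<1$ then $\|u\|=1$, so this event has probability at most $\varepsilon/8$. Since $|f_i(x)-f_i(\bar x+v)|\le2$, inequality (1) gives

$$E\,D(v)\ge F(x)-F(\bar x+v)-\varepsilon/4\ge\delta-\kappa\|v\|^2.\tag{3}$$

By Lemma 1, for each $v$ there is a number $b(v)\ge0$ such that, for all indices simultaneously,

$$a-(Pu)^Tv\ge b(v)D(v).\tag{4}$$

For $\|v\|\le\gamma$ the right side has nonnegative expectation. This proves the first inequality in (2).

Put $B=A/\delta$ and $s=a-b(0)D$. Taking $v=0$ in (3) and (4), we obtain

$$s\ge0,\qquad Es\le A,\qquad b(0)\le B.$$

Since $|a|\le2\|u\|\le 2$, we have $a^2=a(b(0)D+s)\le B|a|+2s$ and $E|a|\le\sqrt\delta$. Hence $Ea^2\le A/\sqrt\delta+2A\le3A/\gamma$, which is the third inequality.

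For the second, put

$$\nu=(E D_-^2)^{1/2},\qquad\rho=\max\Big\{\frac\gamma2,\frac{\nu}{4\sqrt\kappa}\Big\}\le\kappa^{-1/2}.$$

We claim that

$$b(v)\le5B\quad\text{whenever }\|v\|\le\rho.\tag{5}$$

If $\|v\|\le\gamma/2$, then (3), (4) and the first inequality in (2) give $\frac34\delta\,b(v)\le\frac32A$, so (5) holds.

Now let $\nu>0$ and $\|v\|\le\nu/(4\sqrt\kappa)$. We discard the objectives which strongly prefer $x$ to $\bar x$. Let $Z=\{D\le-\nu/2\}$ and $z=E[-D;Z]$. Then $z\ge E[D^2;Z]\ge3\nu^2/4$, and $D(v)\le D/2$ on $Z$. By (3),

$$E[D(v);Z^c]\ge\delta-\frac{\nu^2}{16}+\frac z2\ge\frac5{12}(\delta+z),$$

and the same holds for $-v$. Since $a\ge b(0)D$, we also have

$$E[a;Z^c]\le A+b(0)z\le B(\delta+z).$$

Adding (4) for $v$ and for $-v$, and integrating over $Z^c$, gives

$$\frac5{12}(\delta+z)\big(b(v)+b(-v)\big)\le2B(\delta+z).$$

This proves (5).

Fix an index with $Pu\ne0$. If $D\le\rho$, apply (4) and (5) to the vector $v$ of length $\rho$ in the direction of $Pu$. This gives

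$$\rho\|Pu\|\le s+B\rho+5B(D_-+\rho).$$

If $D>\rho$, use instead the length $\rho'=\min\{D,\kappa^{-1/2}\}\ge\rho$. Then $D(v)\ge0$, so $\rho'\|Pu\|\le s+BD$, and $D/\rho'\le\sqrt\kappa$. Thus every index satisfies

$$\|Pu\|\le\frac s\rho+B\Big(6\sqrt\kappa+\frac{5D_-}{\rho}\Big).$$

The bracket has root mean square at most $26\sqrt\kappa$. Multiply by $\|Pu\|\le1$ and take expectations. By the Cauchy-Schwarz inequality and $E\|Pu\|^2\le\delta/4$,

$$E\|Pu\|^2\le\frac A\rho+13B\sqrt{\kappa\delta}\le\frac{15A}{\gamma}.\qquad\square$$

Call a threshold *accurate* at $x$ if $1/(2M)\le E\|u\|^2\le2/M$. A *batch* is a sum $V$ of $M$ independent copies of $u$. From two independent batches $V,V'$ we form the *direction*

$$d=V/\max\{1,\|V'\|\}.$$

**THEOREM 3.2. (Sampled Directions).** *Let $x$ be bad.*

(i) *For $0<p<1$, a threshold which is accurate with probability at least $1-p$ can be computed from $\lceil6M\log(2/p)\rceil$ calls.*

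(ii) *Fix an accurate threshold. Put $e=x-\bar x$, $H=\|EV\|+3$ and $\sigma=(EV)^Te/(\gamma H)$. Then $\sigma\ge0$,*

$$E\,d^Te\ge\gamma\sigma,\qquad E\|d\|^2\le14,\tag{6}$$

$$\Pr(\|V\|^2\ge H^2/40)\ge1/1600,\tag{7}$$

*and, if $\sigma\le1$,*

$$E\big[\|PV\|^2+(V^Te)^2\big]\le8H^2\sigma.\tag{8}$$

PROOF: (i) The indices with $f_i(x)>f_i(\bar x)$ have total weight greater than $\varepsilon$. Their gradients at $x$ are nonzero, by pseudoconvexity. So the continuous nonincreasing function $\varphi(\tau)=E\|u\|^2$ takes the values $2/M$ and $1/(2M)$, say at $\tau_1<\tau_2$.

Let $\hat\varphi$ be its empirical version. Choose $\tau=\sup\{t>0:\hat\varphi(t)\ge1/M\}$, or $\tau=1$ if this set is empty. By Lemma 2(ii), $\hat\varphi(\tau_1)>1/M>\hat\varphi(\tau_2)$ with probability at least $1-p$. In that event $\tau_1\le\tau\le\tau_2$, so $\tau$ is accurate.

(ii) Theorem 3.1 applies, with $MA=\gamma H\sigma$. Hence $\sigma\ge0$ and

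$$E\|PV\|^2\le H^2\sigma^2+15H\sigma,\qquad E(V^Te)^2\le\gamma^2H^2\sigma^2+3H\sigma.$$

Since $H\ge3$ and $\gamma\le1$, (8) follows.

Put $h=\|EV\|$. We have $E\|V-EV\|^2\le2$, so $E\max\{1,\|V'\|\}\le H$. Independence and Jensen's inequality give the first part of (6). If $h>0$, Chebyshev's inequality gives $\Pr(\|V'\|<h/2)\le8/h^2$. Therefore $E\|d\|^2\le(h^2+2)\min\{1,12/h^2\}\le14$. The case $h=0$ is immediate.

Finally,

$$E\|V\|^2=(1-1/M)h^2+M\,E\|u\|^2\ge(h^2+1)/2\ge H^2/20.$$

Write $V-EV=\sum\xi_j$ with independent centred terms of norm at most $2$. Expanding the fourth power gives

$$E\|V-EV\|^4\le\sum E\|\xi_j\|^4+3\Big(\sum E\|\xi_j\|^2\Big)^2\le20.$$

Hence $E\|V\|^4\le H^4$, and Lemma 2(iii) yields (7). □

Two difficulties remain. First, a good iterate has to be recognised, and estimating $F$ separately at every iterate is too expensive. We therefore pull the iterates back slightly on every dyadic time scale. This bounds the sum of their squared displacements, which is what $\Lambda$-estimates cost. Secondly, $\sigma$ may be small. By (8), a batch then tends to be almost parallel to $c$, and we can dilate the space in its direction.

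Let $0<\alpha\le1/32$ and $q=\lceil1600\log(1/\alpha)\rceil$. Let $T=2^J$ be the least power of two with $T\ge(4160\,q/(\alpha^3\gamma))^2$, and put

$$\eta=T^{-1/2},\qquad\theta=\frac1{J+1},\qquad\Lambda=\frac{8J}{\varepsilon^2}\log\frac{2T}{\alpha}.$$

A *round* consists of three stages.

*Stage 1.* Start from any $x_0\in X$. At step $t=0,\dots,T-1$, compute a threshold at $x_t$ by the rule of Theorem 3.2(i) with $p=\alpha/T$, and then a direction $d_t$ from fresh calls. The points are defined by

$$\begin{aligned}
y_{0,t}&=\Pi_X(x_t-\eta d_t),\\
y_{j,t}&=\theta x_t+(1-\theta)\,y_{j-1,\,t+2^{j-1}}&&(1\le j\le J,\ \ 2^j\mid t),\\
x_{t+2^j}&=y_{j,t}&&(0\le j<J,\ \ 2^{j+1}\mid t).
\end{aligned}\tag{9}$$

Thus the block of steps $t,\dots,t+2^j-1$ starts at $x_t$ and ends at $y_{j,t}$. It runs its two halves in succession and then moves a fraction $\theta$ of the way back to its start. All these points lie in $X$, and $x_t$ depends only on the steps before $t$.

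*Stage 2.* For $t\ge1$ let $t^-=t-2^j$, where $2^j$ is the largest power of two dividing $t$. Let $t_{\max}<T$ be the largest index such that

$$\sum_{1\le t\le t_{\max}}\|x_t-x_{t^-}\|^2\le64J/\alpha.$$

For $1\le t\le t_{\max}$ compute a $\Lambda$-estimate of $F(x_t)-F(x_{t^-})$. Summing along $t,t^-,t^{--},\dots,0$, a chain with at most $J$ links, gives an estimate of $F(x_t)-F(x_0)$. The *candidate* of the round is a point among $x_0,\dots,x_{t_{\max}}$ with least estimate.

*Stage 3.* Choose $t$ uniformly from $\{0,\dots,T-1\}$ and put $x'=x_t$. Draw $q$ new batches at $x'$, using the threshold of step $t$. Let $w$ be the unit vector along the longest of them, or any unit vector if all of them vanish.

**THEOREM 3.3. (Alternative).** *With probability at least $1-6\alpha$, a round has at least one of the following outcomes:*

(a) *its candidate $\hat x$ satisfies $F(\hat x)\le F(\bar x)+2\varepsilon$;*

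(b) $\|Pw\|^2+\big(w^T(x'-\bar x)\big)^2\le\alpha$.

PROOF: Let $t_*$ be the first step at which $x_t$ is good or the threshold is inaccurate, with $t_*=T$ if there is no such step. By Theorem 3.2(i), the probability that $t_*<T$ and $x_{t_*}$ is bad is at most $\alpha$.

For the analysis, consider the stopped process given by (9) with $d_t$ replaced by $0$ for $t\ge t_*$. It agrees with the actual process on every block made up of steps before $t_*$. For the stopped process put

$$G_j=\sum_t\big(\|x_t-\bar x\|^2-\|y_{j,t}-\bar x\|^2\big),\qquad Q_j=\sum_t\|y_{j,t}-x_t\|^2,$$

where $t$ runs over the multiples of $2^j$ in $[0,T)$. The identity

$$\|\theta y+(1-\theta)y'\|^2=\theta\|y\|^2+(1-\theta)\|y'\|^2-\theta(1-\theta)\|y-y'\|^2$$

and (9) give

$$G_j=(1-\theta)G_{j-1}+\frac{\theta}{1-\theta}\,Q_j.$$

Hence $G_J\ge(1-\theta)^J\big(G_0+\theta\sum_{j\ge1}Q_j\big)$. Since $G_J\le4$ and $(1-\theta)^{-J}=(1+1/J)^J<2.75$,

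$$G_0+\theta\sum_{j\ge1}Q_j\le11.$$

For $t<t_*$ let $\sigma_t$ be the number $\sigma$ of Theorem 3.2 at step $t$. The event $t<t_*$ is determined before the batches of step $t$ are drawn. As $\Pi_X$ is nonexpansive and $\eta^2T=1$, (6) gives

$$EG_0\ge2\eta\gamma\,E\sum_{t<t_*}\sigma_t-14,\qquad EQ_0\le14.$$

Consequently

$$E\sum_{j\ge0}Q_j\le25(J+1)+14\le64J,\qquad\frac1T\,E\sum_{t<t_*}\sigma_t\le\frac{13\eta}{\gamma}.\tag{10}$$

Consider first the case in which $t_*<T$ and $x_{t_*}$ is good. For $1\le t\le t_*$, the pairs $(x_{t^-},x_t)$ are the starts and ends of distinct blocks made up of steps before $t_*$. By (10) and Markov's inequality, $t_*\le t_{\max}$ outside an event of probability $\alpha$. By Lemma 3, all the estimates of $F(x_t)-F(x_0)$ are correct to within $\varepsilon/2$ outside another event of probability $\alpha$. Then $F(\hat x)\le F(x_{t_*})+\varepsilon$, and (a) holds.

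Consider next the case $t_*=T$. By (10), outside an event of probability $\alpha$ the index chosen in Stage 3 has $\sigma_t\le13\eta/(\alpha\gamma)\le1$. Condition on Stage 1 and on such an index. By (7), the longest new batch has squared norm at least $H^2/40$, except with probability $\alpha$. By (8), the sum of $\|PV\|^2+(V^Te)^2$ over the new batches is at most $8qH^2\sigma_t/\alpha$, except with probability $\alpha$. Therefore

$$\|Pw\|^2+\big(w^T(x'-\bar x)\big)^2\le\frac{320\,q\,\sigma_t}{\alpha}\le\frac{4160\,q\,\eta}{\alpha^2\gamma}\le\alpha,$$

which is (b). In all, six events of probability at most $\alpha$ have been excluded. □

We now return to the original problem.

**THEOREM 3.4. (Upper Bound).** *Let (H1) and (H2) hold, let $X$ have diameter at most $R$, and let $0<\varepsilon\le LR$ and $\kappa\ge1$. Suppose that $\bar x\in X$ and $\|c\|\le L$, and that $\|v\|\le R/\sqrt\kappa$ implies $\bar x+v\in S$ and*

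$$F(\bar x+v)\le F(\bar x)+c^Tv+\frac{\kappa L}{2R}\|v\|^2+\frac\varepsilon8.\tag{11}$$

*There is a method, depending only on $X,L,R,\kappa$ and $\varepsilon$, which makes at most*

$$C\kappa\,\frac{L^2R^2}{\varepsilon^2}\log^9\frac{2\kappa LR}{\varepsilon}\tag{12}$$

*calls and, with probability at least $2/3$, returns $\hat x\in X$ with $F(\hat x)\le F(\bar x)+3\varepsilon$. Here $C$ is an absolute constant.*

PROOF: Rescale so that $L=R=1$. Then (C1)–(C3) hold. Let $K$ be the least integer with $2^{1-K}\le\sqrt\varepsilon/2$, and put $\alpha=1/(32K)$.

Perform $K$ rounds. After each, replace $X$ by

$$\{x\in X:\ |w^T(x-x')|\le\sqrt\alpha\},$$

which contains $x'$, and change variables by $x\mapsto\Omega x$, where $\Omega=I+2ww^T$. Since

$$\|\Omega v\|^2=\|v\|^2+8(w^Tv)^2,$$

conditions (C1) and (C3) are preserved, with $\Omega^{-1}c$ in place of $c$. The squared diameter grows by at most $32\alpha$ in each round, so it never exceeds $2$.

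If a round has outcome (b), then $\bar x$ is retained, so (C2) is preserved too. Moreover $\|Pw\|<1$, so $W=c^\perp$ and $(w^Tc)^2\ge(1-\alpha)\|c\|^2$. Hence

$$\|\Omega^{-1}c\|^2=\|c\|^2-\tfrac89(w^Tc)^2\le\tfrac14\|c\|^2.$$

After $K-1$ such rounds we would have $\|c\|\le\sqrt\varepsilon/2$, and (b) would be impossible. Apply Theorem 3.3 to successive rounds until (a) occurs. With probability at least $1-6\alpha K=13/16$, some candidate has value at most $F(\bar x)+2\varepsilon$.

Return the $K$ candidates to the original variables and estimate their differences in value from the first. By Lemma 3, $O(K\varepsilon^{-2}\log K)$ calls make all these estimates correct to within $\varepsilon/2$ with probability at least $9/10$. The candidate with least estimate then has value at most $F(\bar x)+3\varepsilon$. The total probability of failure is at most $3/16+1/10<1/3$.

To count the calls, put $\ell=\log(2\kappa/\varepsilon)$. Then $K$, $1/\alpha$ and $q^2$ are $O(\ell)$, so $T=O(\kappa\ell^7/\varepsilon)$ and $J=O(\ell)$. Whatever the outcome, Stage 1 uses $O(T\ell/\varepsilon)$ calls, Stage 2 uses at most $T+64J\Lambda/\alpha=T+O(\ell^4/\varepsilon^2)$, and Stage 3 uses $qM$. Multiplying by $K$ gives (12). □

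**COROLLARY.** *Let (H1) and (H2) hold, let $X$ have diameter at most $R$, and let $S$ contain every point within distance $r$ of $X$. For $0<\varepsilon\le LR$, a point $\hat x\in X$ with $F(\hat x)\le\min_XF+\varepsilon$ can be found with probability at least $2/3$, using*

(i) *the number (12) of calls with $\kappa=\max\{1,\beta R/L,R^2/r^2\}$, if $\nabla F$ is $\beta$-Lipschitz on $S$;*

(ii) *the number (12) of calls with $\kappa=\max\{12LR/\varepsilon,R^2/r^2\}$, in general.*

*In both cases $C$ is an absolute constant.*

PROOF: Apply Theorem 3.4 with $\varepsilon/3$ to a solution $\bar x$ of $(P_\lambda)$. In (i), inequality (11) holds with $c=\nabla F(\bar x)$. In (ii) it holds with $c=0$, because $L\|v\|\le\varepsilon/24+6L^2\|v\|^2/\varepsilon$. □

REMARK 1. The solution may lie on the boundary of $X$, and in (i) only the sum $F$ need have a Lipschitz gradient. When the method succeeds, no feasible point improves every objective at $\hat x$ by more than $\varepsilon$. The probability of failure can be reduced to $p$ by running the method $O(\log(1/p))$ times and comparing the outputs by Lemma 3.

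Part (i) of the next theorem is classical [13] and is included for completeness. Part (ii) shows that pseudoconvexity of the single sum $F$, which is all that weak duality asks of the objectives in [7], does not suffice here.

**THEOREM 3.5. (Lower Bounds).** *Suppose that a method makes at most $N$ calls and solves every problem in a class to accuracy $\varepsilon$ with probability at least $2/3$.*

(i) *If the class contains the linear problems on $X=[0,R]$ satisfying (H2), and $\varepsilon\le LR/8$, then $N\ge L^2R^2/(288\varepsilon^2)$.*

(ii) *Let $X$ be the unit ball of $R^n$, let $S$ be the concentric open ball of radius $2$, and let $\varepsilon=1/10$. Suppose that the class contains all problems in which $F$ is pseudoconvex and each $f_i$ is quasiconvex and $3$-Lipschitz with $1$-Lipschitz gradient. Then $2N+1\ge\frac23\exp(n/8)$.*

PROOF: (i) Take $f(x)=(Lx,-Lx)$ and $\lambda=(\frac12\pm p,\frac12\mp p)$, where $p=2\varepsilon/(LR)$. The two problems have no common $\varepsilon$-solution, so the distributions of the $N$ answers are at total variation distance at least $1/3$. Their relative entropy is at most $16Np^2$. Pinsker's inequality gives $8Np^2\ge1/9$.

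(ii) Choose $w$ uniformly from $\{\pm n^{-1/2}\}^n$ and put $\xi=\exp(-n/8)$. Give weight $1/2$ to the objective $-(w^Tx-\frac12)_+^2$. For each coordinate $x_j$ and each $s=\pm1$, give weight $(1+\xi s\sqrt n\,w_j)/(4n)$ to the objective $-sx_j$. Then

$$F(x)=-\tfrac12\big(w^Tx-\tfrac12\big)_+^2-\frac{\xi}{2\sqrt n}\,w^Tx.$$

This is a function of $w^Tx$ with negative derivative, so it is pseudoconvex. Every $\varepsilon$-solution satisfies $w^Tx>\frac12$.

At points with $w^Tx\le\frac12$, the distribution of an answer is within total variation distance $\xi$ of a fixed distribution independent of $w$. If the method is given answers from that fixed distribution, its query points and output are independent of $w$. By Lemma 2(i), each of them satisfies $w^Tx>\frac12$ with probability at most $\xi$. Coupling the two runs shows that the probability of success, averaged over $w$, is at most $(2N+1)\xi$. □

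## 4. APPLICATION

Consider the fractional problem

$$(FP)\qquad\text{minimise }\Big[\frac{\phi_1(x)}{\psi(x)},\dots,\frac{\phi_k(x)}{\psi(x)}\Big]\ \text{ subject to } g(x)\le0,\ x\in S,$$

where the $\phi_i$ are differentiable and convex, $\psi$ is differentiable and positive, and one of the following holds on $S$:

(i) $\phi\ge0$ and $\psi$ is concave;

(ii) $\phi\le0$ and $\psi$ is convex.

Case (i) is the problem treated in [7]. Case (ii) is the maximisation of several concave returns per unit of a convex cost.

Let $\omega\ge0$, $\Phi=\omega^T\phi$ and $t=\Phi(x)/\psi(x)$. In both cases $\Phi-t\psi$ is convex and vanishes at $x$. Therefore

$$\psi(x)\,\nabla\Big(\frac\Phi\psi\Big)(x)^T(y-x)\le\psi(y)\Big(\frac{\Phi(y)}{\psi(y)}-\frac{\Phi(x)}{\psi(x)}\Big),$$

and (H1) holds. Suppose that the ratios have bounded Lipschitz gradients on $S$ and that the feasible set is as in the Corollary. Then every weighted problem for $(FP)$ can be solved from order $\varepsilon^{-2}$ sampled gradients of the ratios, up to logarithmic factors. The numerators and the denominator need not be known separately.

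REMARK 2. In case (ii) the constants $L,R,r,\beta$ do not control the variation of the denominator. Take $X$ and $S$ as in Theorem 3.5(ii). For $0<\xi\le1$ put

$$s_\xi(t)=\tfrac12\Big(t+\sqrt{t^2+\xi^2}\Big),\qquad\psi(x)=s_\xi(x_1)^{-2},$$

where $x_1$ is the first coordinate. The function $\psi$ is convex, since $1/s_\xi(t)=2(\sqrt{t^2+\xi^2}-t)/\xi^2$ is positive and convex. Let the $\phi_i\le-1$ be convex with bounded first and second derivatives.

On $[-2,2]$ we have $0<s_\xi<3$, $0<s_\xi'<1$ and $0\le(s_\xi^2)''\le3$. So $L$ and $\beta$ are bounded independently of $\xi$, and so is the cost of our method. On the region $x_1\le-\frac12$, however, all the objectives and their gradients are $O(\xi^4)$, while $\min_XF\le-1$. Started at $(-1,0,\dots,0)$, the ordinary projected stochastic gradient method with step sizes bounded independently of $\xi$ needs at least a constant multiple of $\xi^{-4}$ steps to leave that region.
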